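\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CQ}{\mathrm{CQ}}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Hof}{Hof}

\begin{document}

\title[Smooth polyhedral moving sets]{The weakest constraint qualification for the Lipschitz-like property of smooth polyhedral moving sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
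Bednarczuk and Rutkowski proved that a lower semicontinuous polyhedral moving set in a Hilbert space is Lipschitz-like under the relaxed constant rank constraint qualification. We show that for $C^{1,\alpha}$ data on an open parameter set only one family of normals has to keep its rank, and that the Hoffman constant may blow up like $\|p-\bar p\|^{-\alpha(1+\alpha)}$. For inequality systems these two conditions are also necessary for the conclusion to hold with all right-hand sides of this class. They do not imply $R$-regularity, on which the earlier proofs rest.
\end{abstract}

\maketitle

\section{Introduction}
Let $\HH$ and $\GG$ be real Hilbert spaces and let $\DD\subset\GG$. We study the multifunction $C:\DD\rightrightarrows\HH$,
\begin{equation}\label{eq:C}
C(p)=\left\{x\in\HH\ \bigg|\
\begin{array}{ll}
\ip{x}{g_i(p)}=f_i(p),& i\in I_1,\\
\ip{x}{g_i(p)}\le f_i(p),& i\in I_2
\end{array}\right\},
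\end{equation}
near a point $(\bar p,\bar x)$ of its graph. The sets $I_1,I_2$ partition $\{1,\dots,n\}$. The normals $g_i:\DD\to\HH$ and the right-hand sides $f_i:\DD\to\RR$ are Lipschitz near $\bar p$. We write
\begin{gather*}
G_i(p,x)=\ip{x}{g_i(p)}-f_i(p),\\
r(p,x)=\max\{0,\ |G_i(p,x)|\ (i\in I_1),\ G_i(p,x)\ (i\in I_2)\}.
\end{gather*}

\begin{definition}
We call $C$ \emph{Lipschitz-like} at $(\bar p,\bar x)$ if, for some $\ell>0$ and some neighbourhoods $U$ of $\bar p$ and $V$ of $\bar x$,
\[
\dist(x,C(q))\le\ell\|p-q\|\qquad\text{for all }p,q\in U\cap\DD,\ x\in C(p)\cap V.
\]
\end{definition}

\begin{definition}
Let $0<\gamma\le1$. We call $C$ \emph{$R$-regular of order $\gamma$} at $(\bar p,\bar x)$ if there is $\kappa>0$ with
\begin{equation}\label{eq:R}
\dist(x,C(p))\le\kappa\,r(p,x)^\gamma
\end{equation}
for all $(p,x)\in\DD\times\HH$ near $(\bar p,\bar x)$. For $\gamma=1$ we simply say \emph{$R$-regular}.
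\end{definition}

The main theorem of Bednarczuk and Rutkowski \cite{BR} states that $C$ is Lipschitz-like at $(\bar p,\bar x)$ if $\bar x\in\liminf_{p\to\bar p}C(p)$ and the relaxed constant rank constraint qualification (RCRCQ) holds. RCRCQ is a condition on the active normals alone. Our purpose is to find the weakest condition on these normals which can take its place.

The answer depends on the smoothness of the data. Suppose that they are of class $C^{1,\alpha}$, $0<\alpha\le1$, and that $\bar p$ is interior to $\DD$. The condition, denoted by $\CQ_\alpha$, has two parts:
\begin{itemize}
\item the normals of the implicit equalities of $C(\bar p)$ have constant rank;
\item the Hoffman constant of the active normals is $O(\|p-\bar p\|^{-\alpha(1+\alpha)})$.
\end{itemize}
Theorem \ref{thm:main} shows that $\CQ_\alpha$ and nonemptiness of the values make $C$ Lipschitz-like. Conversely, if the normals of the equations have constant rank, for instance if $I_1=\emptyset$, then every failure of $\CQ_\alpha$ leads to a counterexample with a $C^{1,\alpha}$ right-hand side. The sufficiency part includes the case $\alpha=0$ of Lipschitz data on an arbitrary set $\DD$, and this case contains the theorem of \cite{BR}.

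The new cases are those with $\alpha>0$, where $R$-regularity may fail. What remains is $R$-regularity of order $1/(1+\alpha)$, from which the usual argument yields only a H\"older estimate. The central step, Proposition \ref{prop:critical}, obtains a Lipschitz estimate from it. This step is false for infinite systems of inequalities.

\section{Preliminaries}
The relation $\bar x\in\liminf_{p\to\bar p}C(p)$ means that $\dist(\bar x,C(p))\to0$ as $p\to\bar p$ in $\DD$. A map is of class $C^{1,\alpha}$ if it has an $\alpha$-H\"older continuous Fr\'echet derivative near $\bar p$. For $0<\alpha\le1$ we use the assumption
\begin{equation*}
\bar p\in\operatorname{int}\DD\quad\text{and all } f_i,\ g_i\text{ are of class }C^{1,\alpha}.\tag{$A_\alpha$}
\end{equation*}
Assumption $(A_0)$ only requires the data to be Lipschitz near $\bar p$.

The sets of active constraints and of implicit equalities are
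\[
\bar I=\{i\mid G_i(\bar p,\bar x)=0\},\qquad
I_0=\{i\mid G_i(\bar p,x)=0\text{ for all }x\in C(\bar p)\}.
\]
Thus $I_1\subset I_0\subset\bar I$. RCRCQ, which is due to Minchenko and Stakhovski \cite{MS}, asks that $\rank\{g_i(p),\,i\in J\}$ be constant near $\bar p$ for every $J$ with $I_1\subset J\subset\bar I$.

For $b\in\RR^{\bar I}$ let $P(p,b)$ be the solution set of the system
\[
\ip{x}{g_i(p)}=b_i\quad(i\in I_1),\qquad \ip{x}{g_i(p)}\le b_i\quad(i\in\bar I\setminus I_1),
\]
and let $r_b(p,x)$ be its largest violation at $x$, defined like $r$. The \emph{Hoffman constant} $\Hof(p)$ is the least nonnegative number such that
\[
\dist(x,P(p,b))\le\Hof(p)\,r_b(p,x)\qquad\text{whenever }x\in\HH,\ P(p,b)\ne\emptyset.
\]
It is finite by \cite{Hoffman}; see also Lemma \ref{lem:hoffman} in the Appendix.

\begin{definition}
Let $0\le\alpha\le1$. Condition $\CQ_\alpha$ holds at $(\bar p,\bar x)$ if, for $p\in\DD$ near $\bar p$,
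\begin{gather}
\rank\{g_i(p),\ i\in I_0\}\quad\text{is constant},\label{eq:rank}\\
\|p-\bar p\|^{\alpha(1+\alpha)}\Hof(p)\quad\text{is bounded}.\label{eq:growth}
\end{gather}
For $\alpha=0$ the factor in front of $\Hof(p)$ is $1$.
\end{definition}

Condition \eqref{eq:growth} can be tested on Gram matrices. Let $\sigma(p)^2$ be the least positive eigenvalue among those of the matrices $[\ip{g_i(p)}{g_j(p)}]_{i,j\in J}$, $I_1\subset J\subset\bar I$, with $\sigma(p)=+\infty$ if there is none. By Lemma \ref{lem:hoffman}, $\Hof(p)\le\sqrt n/\sigma(p)$. Hence \eqref{eq:growth} holds if
\[
\sigma(p)\ge c\,\|p-\bar p\|^{\alpha(1+\alpha)}\qquad\text{for some }c>0.
\]
The positive eigenvalues of a continuous Gram matrix of constant rank are locally bounded away from zero. Therefore RCRCQ implies $\CQ_0$.

We now review the earlier work. Robinson \cite{Robinson} derived $R$-regularity from the Mangasarian--Fromovitz condition (MFCQ). The result of \cite{BR} was carried over to nonlinear constraints in \cite[Theorems 4.1 and 5.3]{BMR}. In finite dimensions, Mehlitz and Minchenko \cite{MM} replaced RCRCQ by the relaxed constant positive linear dependence condition (RCPLD) of \cite{RCPLD}, which is weaker than both RCRCQ and MFCQ. Gfrerer and Mordukhovich \cite{GM} characterized $R$-regularity by bounded multipliers and gave first- and second-order tests for it. All these conditions imply $R$-regularity, so none of them covers Example \ref{ex:main}(a) below. The criteria of \cite{DQZ,GO} are of another kind, since they use generalized derivatives which depend on the right-hand sides as well. Regularity of fractional order is used in \cite{CK} to obtain H\"older-like behaviour.

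Both parts of $\CQ_\alpha$ have predecessors. Condition \eqref{eq:rank} is the parametric form of the constant rank of the subspace component condition of \cite{CRSC}; see also \cite{KMO}. Boundedness of the Hoffman constant under perturbations of the matrix was studied by Luo and Tseng \cite{LT}.

The diagram shows how the conditions are related when $(A_\alpha)$ holds and $C$ has nonempty values near $\bar p$. The arrows marked by $*$ are Propositions \ref{prop:holder} and \ref{prop:critical}.
\[
\begin{array}{ccccc}
\text{RCRCQ}&\Longrightarrow&\CQ_0&\Longrightarrow&\CQ_\alpha\\[2pt]
&&\Downarrow&&\phantom{*}\Downarrow{*}\\[2pt]
&&R\text{-regular}&\Longrightarrow&R\text{-regular of order }\frac1{1+\alpha}\\[2pt]
&&&&\phantom{*}\Downarrow{*}\\[2pt]
&&&&\text{Lipschitz-like}
\end{array}
\]

Deleting the constraints outside $\bar I$ enlarges the sets $C(p)$ and leaves the graph unchanged near $(\bar p,\bar x)$. So it does not affect $I_0$, $\Hof$, the Lipschitz-like property or the relation $\bar x\in\liminf_{p\to\bar p}C(p)$. We may also translate $p$ and $x$, which replaces $f_i$ by $f_i-\ip{\bar x}{g_i}$. In the propositions and lemmas we therefore assume that
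\begin{equation}\label{eq:normal}
\bar p=0,\qquad\bar x=0,\qquad f_i(0)=0\quad(i=1,\dots,n).
\end{equation}

Fix $S\subset I_0$ such that $g_i(0)$, $i\in S$, is a basis of $\operatorname{span}\{g_i(0),\,i\in I_0\}$. Let $\Pi(p)$ be the orthogonal projection onto $\{g_i(p),\,i\in S\}^\perp$, and put
\begin{gather*}
\Lambda=\Big\{\lambda\in\RR^{I_0}\ \Big|\ \sum_{i\in I_0}\lambda_ig_i(0)=0\Big\},\qquad
\Lambda_+=\{\lambda\in\Lambda\mid\lambda_i>0\text{ for }i\in I_0\cap I_2\},\\
v_\lambda(p)=\Pi(p)\sum_{i\in I_0}\lambda_ig_i(p)\qquad(\lambda\in\Lambda).
\end{gather*}
Lemma \ref{lem:structure} collects the elementary properties of these objects.

\section{Main result}

Our first proposition derives a H\"older error bound from $\CQ_\alpha$. The underlying fact is that $C(p)$ has width $O(\|p\|^{1+\alpha})$ in the directions of the normals indexed by $I_0$.

\begin{proposition}\label{prop:holder}
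Let $0<\alpha\le1$. Assume $(A_\alpha)$ and $\CQ_\alpha$, and let $C(p)\neq\emptyset$ for $p$ near $0$. Then $C$ is $R$-regular of order $\gamma=1/(1+\alpha)$ at $(0,0)$.
\end{proposition}

Before the proof we illustrate $\CQ_\alpha$ and the statement of Theorem \ref{thm:main}.

\begin{example}\label{ex:main}
Let $\HH=\RR^2$, $I_1=\emptyset$ and
\[
g_1=(1,0),\quad g_2(p)=(-1,\theta(p)),\quad g_3=(0,1),\quad g_4=(0,-1),
\]
where $\theta$ is smooth and $\theta(0)=0$. Then $C(0)=\{0\}$, $I_0=\{1,2,3,4\}$, and \eqref{eq:rank} holds. Since $g_1+g_2(0)=0$, MFCQ fails, and RCRCQ and RCPLD fail unless $\theta$ vanishes near $0$.

Only the subfamily $\{g_1,g_2\}$ can change rank, and its determinant is $\theta(p)$. By Lemma \ref{lem:hoffman}, $\Hof(p)$ is bounded where $\theta(p)=0$ and is $O(1/|\theta(p)|)$ elsewhere. In the latter case the choice $b=(0,0,1,1)$, $x=(0,\operatorname{sgn}\theta(p))$ gives $\Hof(p)\ge1/|\theta(p)|$.
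\begin{enumerate}[(a)]
\item Let $\theta(p)=\|p\|^2$. Then $\CQ_1$ holds, so every $C^{1,1}$ right-hand side which keeps the system solvable near $0$ gives a Lipschitz-like multifunction. For $f=(0,0,\|p\|^2,\|p\|^2)$ and $x=(0,\|p\|^2)$ we have $\dist(x,C(p))=\|p\|^2$ and $r(p,x)=\|p\|^4$. Thus $C$ is not $R$-regular of any order greater than $1/2$.

\item Let $\GG=\RR$ and $\theta(p)=p$. Then $\CQ_\alpha$ means $\alpha(1+\alpha)\ge1$. So solvability implies the Lipschitz-like property for all $C^{1,\alpha}$ right-hand sides if and only if $\alpha\ge(\sqrt5-1)/2$.

\item Let $p=(s,t)\in\RR^2$, $\theta(p)=\|p\|^4$ and $f=(0,s^2-t^6,\|p\|^2,\|p\|^2)$. Then $(0,-t^2)\in C(p)$. However, $0\in C(t^3,t)$ and $\dist(0,C(0,t))=t^2$, so $C$ is not Lipschitz-like. Hence \eqref{eq:rank} alone is insufficient even for polynomial data.

\item Let $\DD=\{(s,t)\mid s\ge0\}$, $\theta(p)=\|p\|^2$ and $f=(0,s-t^4,\|p\|^2,\|p\|^2)$. Again $(0,-t^2)\in C(p)$, while $0\in C(t^4,t)$ and $\dist(0,C(0,t))=t^2$. Hence the assumption $\bar p\in\operatorname{int}\DD$ cannot be omitted.
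\end{enumerate}
\end{example}

\begin{proof}[Proof of Proposition \ref{prop:holder}]
Below, $p$ is close to $0$ and the constants $c_1,c_2,\dots$ do not depend on $p$ or $x$. Fix $\lambda\in\Lambda_+$, and take the vector $u$ and the functions $\lambda_i(\cdot)$ from Lemma \ref{lem:structure}. By \eqref{eq:rank}, $\Pi(p)g_i(p)=0$ for all $i\in I_0$. Hence $\sum_{i\in I_0}\lambda_i(p)g_i(p)=v_\lambda(p)=0$, and
\begin{equation}\label{eq:delta}
\delta(p):=\sum_{i\in I_0}\lambda_i(p)f_i(p)=-\sum_{i\in I_0}\lambda_i(p)G_i(p,x)\qquad\text{for every }x\in\HH.
\end{equation}
The numbers $\lambda_i(p)$, $i\in I_0\cap I_2$, are positive and bounded away from zero. Taking $x\in C(p)$ we see that $\delta(p)\ge0=\delta(0)$. Thus the $C^{1,\alpha}$ function $\delta$ has an interior minimum at $0$, and so $\delta(p)\le c_1\|p\|^{1+\alpha}$.

Put $e(p,x)=r(p,x)+\|p\|^{1+\alpha}$. For $j\in I_0\cap I_2$, formula \eqref{eq:delta} gives
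\[
-\lambda_j(p)G_j(p,x)\le\delta(p)+r(p,x)\sum_{i\in I_0}|\lambda_i(p)|.
\]
Together with the definition of $r$ this yields
\begin{equation}\label{eq:thin}
|G_i(p,x)|\le c_2\,e(p,x)\qquad(i\in I_0,\ x\in\HH).
\end{equation}

Given $x\in\HH$, choose $y\in C(p)$ and put $x'=y+\Pi(p)(x-y)$. We apply \eqref{eq:thin} to $x$ and to $y$. By Lemma \ref{lem:structure}(ii), $\|x-x'\|\le c_3e(p,x)$. For $i\in I_0$ we have $G_i(p,x')=G_i(p,y)$. For $i\notin I_0$ we have $G_i(p,x')\le c_4e(p,x)$ and, by continuity, $\ip{\Pi(p)u}{g_i(p)}\le-1$. Therefore $x'+c_4e(p,x)\Pi(p)u\in C(p)$, and
\begin{equation}\label{eq:coarse}
\dist(x,C(p))\le c_5\big(r(p,x)+\|p\|^{1+\alpha}\big).
\end{equation}

Let $(p,x)$ be so close to $(0,0)$ that $r=r(p,x)\le1$. If $\|p\|^{1+\alpha}\le r^\gamma$, then \eqref{eq:coarse} gives $\dist(x,C(p))\le2c_5r^\gamma$. If $\|p\|^{1+\alpha}>r^\gamma>0$, then \eqref{eq:growth} gives
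\[
\dist(x,C(p))\le\Hof(p)\,r\le c_6\,r^{1-\alpha\gamma}=c_6\,r^\gamma.
\]
If $r=0$, then $x\in C(p)$.
\end{proof}

Next we pass from the H\"older error bound to a Lipschitz estimate. A model for such a gain is Glaeser's inequality \cite{Glaeser}, by which the square root of a nonnegative $C^2$ function on an open set is locally Lipschitz. We follow an approximate velocity of $C$ through dyadic scales $t$. The velocity can grow appreciably only when $t^\alpha$ is comparable to one of finitely many numbers $\mu_J$. These numbers depend on $p$ and may be arbitrarily small, but their count is bounded. The minimization in Step 2 is a standard device in the theory of error bounds; see \cite{Ioffe}.

\begin{proposition}\label{prop:critical}
Let $0<\alpha\le1$ and assume $(A_\alpha)$. If $C$ is $R$-regular of order $\gamma=1/(1+\alpha)$ at $(0,0)$, then it is Lipschitz-like at $(0,0)$.
\end{proposition}

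\begin{proof}
Write each equation as two inequalities. This changes neither $C$ nor $r$, and we obtain $N\le2n$ constraints $G_i\le0$. Choose $\rho,L,\kappa>0$ such that, for $\|p\|,\|q\|,\|x\|\le2\rho$, we have $p,q\in\DD$, estimate \eqref{eq:R} holds, and
\begin{gather*}
|G_i(q,x)-G_i(p,x)|\le L\|q-p\|,\qquad\|g_i(q)-g_i(p)\|\le L\|q-p\|^\alpha,\\
|G_i(q,x)-G_i(p,x)-D_pG_i(p,x)(q-p)|\le L\|q-p\|^{1+\alpha}.
\end{gather*}
Since $\gamma<1$, we can fix $K\ge L$ so large that
\begin{equation}\label{eq:K}
L(2+M)\le K/2,\qquad\text{where }M=\kappa(2K+2L)^\gamma.
\end{equation}
Put
\[
\Sigma=\frac{2^{N+2}M}{1-2^{-\alpha}},\qquad A_0=1+\kappa L^\gamma(\tau/2)^{\gamma-1}.
\]
Here $\tau\in(0,\rho]$ is chosen so that $2\tau e^\Sigma A_0\le\rho$. This is possible because $\tau A_0\to0$ as $\tau\to0$.

Fix $p\ne q$ with $\|p\|,\|q\|\le\tau/2$, and $x\in C(p)$ with $\|x\|\le\rho$. We shall prove that
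\begin{equation}\label{eq:goal}
\dist(x,C(q))\le(1+M)e^\Sigma A_0\,\|q-p\|.
\end{equation}
Let $h=(q-p)/\|q-p\|$. For $0<t\le\tau$ consider the convex function
\[
\psi_t(w)=\max_{1\le i\le N}\big\{t^{-1}G_i(p,x)+D_pG_i(p,x)h+\ip{w}{g_i(p)}\big\},\qquad w\in\HH.
\]
Since $G_i(p,x)\le0$, the value $\psi_t(w)$ is nondecreasing in $t$. The identity
\[
G_i(p+th,x+tw)=G_i(p+th,x)+t\ip{w}{g_i(p+th)}
\]
shows that
\begin{equation}\label{eq:lin}
\Big|t^{-1}\max_iG_i(p+th,x+tw)-\psi_t(w)\Big|\le Lt^\alpha(1+\|w\|).
\end{equation}
Call a pair $(w,A)\in\HH\times\RR$ \emph{admissible at $t$} if
\[
1+\|w\|\le A\qquad\text{and}\qquad\psi_t(w)\le KAt^\alpha.
\]

\emph{Step 1. Let $0<t\le\tau$ and $1\le A\le e^\Sigma A_0$. If $1+\|v\|\le2A$ and $\psi_t(v)\le2KAt^\alpha$, then there is $z\in\HH$ with}
\begin{equation}\label{eq:z}
x+tz\in C(p+th),\qquad\|z-v\|\le MA,\qquad\psi_t(z)\le\tfrac12KAt^\alpha.
\end{equation}

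Indeed, $\|p+th\|\le2\rho$ and $\|x+tv\|\le2\rho$. By \eqref{eq:lin},
\[
r(p+th,x+tv)\le(2K+2L)At^{1+\alpha}.
\]
Let $x+tz$ be the projection of $x+tv$ onto $C(p+th)$. Then \eqref{eq:R} gives $\|z-v\|\le MA^\gamma\le MA$. By \eqref{eq:lin} and \eqref{eq:K}, $\psi_t(z)\le L(2+M)At^\alpha\le\frac12KAt^\alpha$.

\smallskip
For nonempty $J\subset\{1,\dots,N\}$ put $\mu_J=\dist(0,\conv\{g_i(p),\,i\in J\})$, and define
\[
\mathcal J(t)=\{J\mid 2M\mu_J\ge Kt^\alpha\},\qquad
\varepsilon(t)=\sum_{J\in\mathcal J(t)}\frac{2Kt^\alpha}{\mu_J}.
\]

\emph{Step 2. Let $0<2t\le\tau$, and let $(w,A)$ be admissible at $2t$, with $A\le e^\Sigma A_0$. Then some pair $(w',A')$ with $A'\le(1+\varepsilon(t))A$ is admissible at $t$.}

We have $\psi_t(w)\le\psi_{2t}(w)\le2KAt^\alpha$. If $\varepsilon(t)\ge1$, take $(w,2A)$. If $\psi_t(w)\le KAt^\alpha$, take $(w,A)$. Assume that neither case occurs.

Let $J(v)$ be the set of indices which attain the maximum in $\psi_t(v)$. We claim that
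\begin{equation}\label{eq:slope}
\|v-w\|\le A,\quad KAt^\alpha<\psi_t(v)\le2KAt^\alpha\quad\Longrightarrow\quad J(v)\in\mathcal J(t).
\end{equation}
For such $v$ take $z$ from Step 1. Every $i\in J(v)$ satisfies
\[
\ip{v-z}{g_i(p)}\ge\psi_t(v)-\psi_t(z)\ge\tfrac12KAt^\alpha.
\]
The same bound holds for convex combinations of these normals. As $\|v-z\|\le MA$, we get $MA\mu_{J(v)}\ge\frac12KAt^\alpha$, which proves \eqref{eq:slope}.

Taking $v=w$ in \eqref{eq:slope} shows that $\varepsilon(t)>0$. Put $\nu=Kt^\alpha/\varepsilon(t)$. The function
\[
v\mapsto\max\{\psi_t(v),KAt^\alpha\}+\nu\|v-w\|
\]
is convex, continuous and coercive, so it has a minimizer $w'$. Comparison with its value at $w$ gives
\[
\psi_t(w')\le2KAt^\alpha,\qquad\|w'-w\|\le KAt^\alpha/\nu=\varepsilon(t)A\le A.
\]
Suppose that $\psi_t(w')>KAt^\alpha$. Then $J(w')\in\mathcal J(t)$ by \eqref{eq:slope}. By optimality, the subdifferential $\partial\psi_t(w')=\conv\{g_i(p),\,i\in J(w')\}$ contains a vector of norm at most $\nu$. Hence $\mu_{J(w')}\le\nu$, and so $\varepsilon(t)\ge2Kt^\alpha/\nu=2\varepsilon(t)$, which is impossible. Thus $\psi_t(w')\le KAt^\alpha$, and $(w',(1+\varepsilon(t))A)$ is admissible at $t$.

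\smallskip
\emph{Step 3. Summation over the scales.} Choose an integer $m\ge0$ with $t_0:=2^m\|q-p\|\in[\tau/2,\tau]$, and put $t_k=2^{-k}t_0$. Fix $J$. The numbers $2Kt_k^\alpha/\mu_J$, taken over those $k$ for which $J\in\mathcal J(t_k)$, do not exceed $4M$ and form a geometric sequence with ratio $2^{-\alpha}$. There are fewer than $2^N$ sets $J$. Consequently,
\begin{equation}\label{eq:sum}
\sum_{k\ge1}\varepsilon(t_k)\le\Sigma,\qquad\prod_{k\ge1}(1+\varepsilon(t_k))\le e^\Sigma.
\end{equation}

Since $r(p+t_0h,x)\le Lt_0$, estimate \eqref{eq:R} provides $w_0$ with $x+t_0w_0\in C(p+t_0h)$ and $1+\|w_0\|\le A_0$. By \eqref{eq:lin}, the pair $(w_0,A_0)$ is admissible at $t_0$. Apply Step 2 with $t=t_1,\dots,t_m$. By \eqref{eq:sum}, the second component never exceeds $e^\Sigma A_0$. We arrive at a pair $(w,A)$ which is admissible at $t_m=\|q-p\|$ and has $A\le e^\Sigma A_0$. Step 1 with $v=w$ now gives $x+t_mz\in C(q)$ with $\|z\|\le(1+M)A$. This proves \eqref{eq:goal}.
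\end{proof}

The count of index sets in Step 3 is essential. The following infinite system is built on a classical function of the Zygmund class \cite{Zygmund}.

\begin{example}\label{ex:infinite}
For $|p|<1$ let $\varphi(p)=p\log|p|$, with $\varphi(0)=0$, and let $\varphi_s(p)=\frac p2\log(p^2+s^2)$. Consider the inequalities
\[
\pm s\,(x-\varphi_s(p))\le s^2/2,\qquad0<s\le1,
\]
in the unknown $x\in\RR$. Since $|s\varphi_s''|\le3/2$ and $s\varphi_s'(0)=s\log s$, the data are bounded in $C^{1,1}$ uniformly in $s$. The inequality $\log(1+y^2)\le|y|$ gives $|\varphi_s-\varphi|\le s/2$, so $\varphi(p)$ is a solution. If $d=|x-\varphi(p)|\in(0,2]$, then one of the constraints with $s=d/2$ is violated by at least $d^2/4$. Thus the solution set is $\{\varphi(p)\}$, and \eqref{eq:R} holds with $\gamma=1/2$. Yet $\varphi$ is not Lipschitz near $0$.
\end{example}

We turn to necessity. By a \emph{counterexample for the normals $g_i$} we mean a family of $C^{1,\alpha}$ functions $\tilde f_i$ with $\tilde f_i(\bar p)=f_i(\bar p)$ which has the following property. The multifunction $\widetilde C$, given by \eqref{eq:C} with $\tilde f_i$ in place of $f_i$, satisfies $\bar x\in\liminf_{p\to\bar p}\widetilde C(p)$ but is not Lipschitz-like at $(\bar p,\bar x)$.

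\begin{proposition}\label{prop:rank}
Let $0<\alpha\le1$ and assume $(A_\alpha)$. If \eqref{eq:rank} fails in every neighbourhood of $0$, then there is a counterexample for the normals $g_i$.
\end{proposition}

\begin{proof}
Let $T(p)=P(p,0)$ be the cone given by the zero right-hand side. If $T$ is not Lipschitz-like at $(0,0)$, we are done. Otherwise, by homogeneity, there is $\ell$ such that
\begin{equation}\label{eq:cone}
\dist(x,T(p))\le\ell\|p\|\|x\|\qquad\text{for }x\in T(0)\text{ and }p\text{ near }0.
\end{equation}
Take $u$ from Lemma \ref{lem:structure}, and choose $\eta>0$ with $\eta\|g_i(0)\|\le1$ for all $i$. We claim that for every $\lambda\in\Lambda_+$,
\begin{equation}\label{eq:sign}
\ip{u}{v_\lambda(p)}\le-\tfrac\eta2\|v_\lambda(p)\|\qquad\text{for }p\text{ near }0.
\end{equation}
Assume $v_\lambda(p)\ne0$ and put $z=v_\lambda(p)/\|v_\lambda(p)\|$. For small $p$ the coefficients $\lambda_i(p)$, $i\in I_0\cap I_2$, of Lemma \ref{lem:structure}(ii) are positive. Hence $\ip{\cdot}{z}\le0$ on $T(p)$. The point $u+\eta\Pi(0)z$ lies in $T(0)$, and $\Pi(p)z=z$. So \eqref{eq:cone} gives
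\[
\ip{u}{z}+\eta\big(1-\|\Pi(0)-\Pi(p)\|\big)\le\ip{u+\eta\Pi(0)z}{z}\le\ell\|p\|(\|u\|+\eta).
\]
For small $p$ this implies \eqref{eq:sign}.

By \eqref{eq:sign}, the function $\ip{u}{v_\lambda(\cdot)}$ has a local maximum at $0$ with value $0$. Thus its value and its derivative vanish at $0$. This holds for $\lambda\in\Lambda_+$ and, by linearity, for all $\lambda\in\Lambda$. By Lemma \ref{lem:structure}(iii) it applies to the functions
\[
\phi_i(p)=\ip{u}{\Pi(p)g_i(p)},\qquad i\in I_0.
\]
Put $\tilde f_i(p)=\|p\|^{1/2}\phi_i(p)$ for $i\in I_0$, and $\tilde f_i=0$ for $i\notin I_0$. These functions are of class $C^{1,\alpha}$ by Lemma \ref{lem:smooth}(i). For small $p$ the point $y(p)=\|p\|^{1/2}\Pi(p)u$ lies in $\widetilde C(p)$, and all constraints from $I_0$ are active at it. In particular, $0\in\liminf_{p\to0}\widetilde C(p)$.

The set $\Lambda_+$ contains a basis of $\Lambda$. Since \eqref{eq:rank} fails, Lemma \ref{lem:structure}(iii) yields $\lambda\in\Lambda_+$ and $p_k\to0$ with $v_k:=v_\lambda(p_k)\ne0$. For large $k$ and every $x\in\widetilde C(p_k)$ we obtain
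\[
\ip{x}{v_k}\le\sum_{i\in I_0}\lambda_i(p_k)\tilde f_i(p_k)=\ip{y(p_k)}{v_k}
=\|p_k\|^{1/2}\ip{u}{v_k}\le-\tfrac\eta2\|p_k\|^{1/2}\|v_k\|.
\]
Thus $\dist(0,\widetilde C(p_k))\ge\frac\eta2\|p_k\|^{1/2}$. As $0\in\widetilde C(0)$, the multifunction $\widetilde C$ is not Lipschitz-like at $(0,0)$.
\end{proof}

\begin{proposition}\label{prop:growth}
Let $0<\alpha\le1$, assume $(A_\alpha)$, and let $\rank\{g_i(p),\,i\in I_1\}$ be constant near $0$. If \eqref{eq:growth} fails in every neighbourhood of $0$, then there is a counterexample for the normals $g_i$.
\end{proposition}

\begin{proof}
We construct two right-hand sides and show that at least one of them is a counterexample. Choose $p_k\to0$ such that $t_k=\|p_k\|>0$ satisfies $t_{k+1}\le t_k/4$ and $t_k^{\alpha(1+\alpha)}\Hof(p_k)\to\infty$. Put
\[
\mu_k=\frac2{\Hof(p_k)},\qquad a_k=t_k^{1+\alpha},\qquad d_k=(\mu_ka_k)^{1/(1+\alpha)}.
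\]
Then $\mu_k\to0$ and
\begin{equation}\label{eq:ratio}
(d_k/a_k)^{1+\alpha}=\mu_k/a_k^\alpha\to0.
\end{equation}
We discard finitely many terms whenever necessary. In particular, $d_k\le a_k\le t_k\le1$.

By the definition of $\Hof(p_k)$, there are $b$ and $w$ with $P(p_k,b)\neq\emptyset$ and $r_b(p_k,w)<\mu_k\dist(w,P(p_k,b))$. Let $y$ be the projection of $w$ onto $P(p_k,b)$. Let $J_k\supset I_1$ be the set of constraints active at $y$, and put $e_k=(w-y)/\|w-y\|$. Then
\[
|\ip{e_k}{g_i(p_k)}|\le\mu_k\quad(i\in I_1),\qquad\ip{e_k}{g_i(p_k)}\le\mu_k\quad(i\in J_k\setminus I_1).
\]
Moreover, $\ip{\cdot}{e_k}\le0$ on the cone of feasible directions at $y$, which is
\[
T_k=\{x\mid\ip{x}{g_i(p_k)}=0\ (i\in I_1),\ \ip{x}{g_i(p_k)}\le0\ (i\in J_k\setminus I_1)\}.
\]
Let $e_k'$ be the projection of $e_k$ onto $\{g_i(p_k),\,i\in I_1\}^\perp$. These normals have constant rank, so Lemma \ref{lem:hoffman}, applied to the equations alone, gives $\|e_k-e_k'\|=O(\mu_k)$. Hence there is $c>0$ such that
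\begin{equation}\label{eq:e}
\begin{gathered}
\ip{e_k'}{g_i(p_k)}\le c\mu_k\quad(i\in J_k\setminus I_1),\qquad
\ip{e_k'}{g_i(p_k)}\le c\quad(i\notin J_k),\\
\ip{e_k'}{e_k}\ge\tfrac12.
\end{gathered}
\end{equation}

Let $\beta(p)=\chi(\|p\|^2)$, where $\chi:\RR\to[0,1]$ is smooth, $\chi(0)=1$ and $\chi=0$ on $[1/4,\infty)$. Put $\beta_{k,d}(p)=d^{1+\alpha}\beta((p-p_k)/d)$. For $0<d\le t_k$ this function is supported in the closed ball with centre $p_k$ and radius $t_k/2$. These balls are pairwise disjoint and do not contain $0$. Define
\[
f_i^0=c\sum_{k:\ i\notin J_k}\beta_{k,t_k},\qquad
f_i^1=f_i^0+c\sum_{k:\ i\in J_k\setminus I_1}\beta_{k,d_k}.
\]
By Lemma \ref{lem:smooth}(ii), these functions are of class $C^{1,\alpha}$. They are nonnegative, vanish at $0$, and vanish identically for $i\in I_1$. So the corresponding multifunctions satisfy $0\in C^0(p)$ and $0\in C^1(p)$ for all $p$.

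We have $C^0(p_k)\subset T_k$. Since $d_k^{1+\alpha}=\mu_ka_k$, the inequalities \eqref{eq:e} show that $x_k=a_ke_k'$ satisfies
\begin{equation}\label{eq:far}
x_k\in C^1(p_k),\qquad\dist(x_k,C^0(p_k))\ge a_k/2.
\end{equation}
Choose $q_k$ with $\|q_k-p_k\|=d_k/2$. Then $C^0(q_k)=C^1(q_k)$. Suppose that both $C^0$ and $C^1$ are Lipschitz-like at $(0,0)$. As $x_k\to0$, there is $x_k'\in C^1(q_k)=C^0(q_k)$ with $\|x_k'-x_k\|=O(d_k)$. In turn, $\dist(x_k',C^0(p_k))=O(d_k)$. By \eqref{eq:far} we get $a_k=O(d_k)$, which contradicts \eqref{eq:ratio}.
\end{proof}

We can now state the main theorem. The normalization \eqref{eq:normal} is not assumed in it.

\begin{theorem}\label{thm:main}
Let $C$ be given by \eqref{eq:C}, let $\bar x\in C(\bar p)$, and assume $(A_\alpha)$ for some $\alpha\in[0,1]$.
\begin{enumerate}[\rm(a)]
\item If $\CQ_\alpha$ holds at $(\bar p,\bar x)$ and $C(p)\ne\emptyset$ for all $p\in\DD$ near $\bar p$, then $C$ is Lipschitz-like at $(\bar p,\bar x)$.
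\item Let $\alpha>0$, and let $\rank\{g_i(p),\,i\in I_1\}$ be constant near $\bar p$. Then the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $\CQ_\alpha$ holds at $(\bar p,\bar x)$;
\item for all $C^{1,\alpha}$ right-hand sides $\tilde f_i$ such that $\tilde f_i(\bar p)=f_i(\bar p)$ and $\bar x\in\liminf_{p\to\bar p}\widetilde C(p)$, the corresponding multifunction $\widetilde C$ is Lipschitz-like at $(\bar p,\bar x)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
As explained in Section 2, we may assume \eqref{eq:normal}. For $\alpha>0$, part (a) is obtained by combining Propositions \ref{prop:holder} and \ref{prop:critical}. For $\alpha=0$, let $p,q\in\DD$ be near $0$ and let $x\in C(p)$, $\|x\|\le1$. The data are Lipschitz, so for a fixed constant $L$,
\[
\dist(x,C(q))\le\Hof(q)\,r(q,x)\le\Hof(q)\,L\|q-p\|.
\]
Since $\Hof$ is bounded, (a) follows.

In (b), the choice of $\tilde f_i$ does not affect $\bar I$, $I_0$ or $\Hof$. Hence (i) implies (ii) by part (a). The converse is given by Propositions \ref{prop:rank} and \ref{prop:growth}.
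\end{proof}

\section{Conclusions}
For $C^{1,\alpha}$ data on an open parameter set, RCRCQ in the theorem of \cite{BR} can be replaced by $\CQ_\alpha$. When the normals of the equations have constant rank, no weaker condition on the normals will do. Smoothness thus compensates for degeneracy at a precise rate: for $C^{1,1}$ data the Hoffman constant may grow like $\|p-\bar p\|^{-2}$ and no faster.

Necessity refers here to the whole class of right-hand sides, and an individual system may be Lipschitz-like without $\CQ_\alpha$. When the normals of the equations change rank, $\CQ_\alpha$ is still sufficient and \eqref{eq:rank} is still necessary, but we do not claim that \eqref{eq:growth} is necessary.

\section{Appendix}
The first lemma is a standard form of Hoffman's bound \cite{Hoffman}. Its proof uses the same Carath\'eodory-type reduction as \cite{BR}.

\begin{lemma}\label{lem:hoffman}
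For every $p\in\DD$ we have $\Hof(p)\le\sqrt n/\sigma(p)$.
\end{lemma}

\begin{proof}
Let $P(p,b)\ne\emptyset$ and $x\notin P(p,b)$, and let $y$ be the projection of $x$ onto $P(p,b)$. By Farkas' lemma, $x-y=\sum_{i\in J}\lambda_ig_i(p)$, where $J\supset I_1$ consists of constraints active at $y$ and $\lambda_i>0$ for $i\in J\setminus I_1$. Choose such a representation with $J$ minimal.

Every element $\xi$ of $Z=\{\xi\in\RR^J\mid\sum_{i\in J}\xi_ig_i(p)=0\}$ vanishes on $J\setminus I_1$. Otherwise, adding a suitable multiple of $\xi$ to $\lambda$ would cancel one of the coefficients indexed by $J\setminus I_1$ and keep the others nonnegative. So we may replace $\lambda$ by its projection onto $Z^\perp$ without changing these coefficients. Then $\sigma(p)\|\lambda\|_2\le\|x-y\|$, and
\[
\|x-y\|^2=\sum_{i\in J}\lambda_i\big(\ip{x}{g_i(p)}-b_i\big)\le\sqrt n\,\|\lambda\|_2\,r_b(p,x)\le\frac{\sqrt n}{\sigma(p)}\|x-y\|\,r_b(p,x).\qedhere
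\]
\end{proof}

\begin{lemma}\label{lem:structure}
Let $0<\alpha\le1$ and assume $(A_\alpha)$. The following hold for $p$ near $0$.
\begin{enumerate}[\rm(i)]
\item There is $u\in\HH$ with $\Pi(0)u=u$ and $\ip{u}{g_i(0)}\le-2$ for $i\notin I_0$. The set $\Lambda_+$ is nonempty and spans $\Lambda$.
\item The map $\Pi$ is of class $C^{1,\alpha}$ in the operator norm, and there is $c>0$ with
\[
\|z-\Pi(p)z\|\le c\sum_{i\in S}|\ip{z}{g_i(p)}|\qquad(z\in\HH).
\]
For $\lambda\in\Lambda$ we have $v_\lambda(p)=\sum_{i\in I_0}\lambda_i(p)g_i(p)$, with functions $\lambda_i(\cdot)$ of class $C^{1,\alpha}$ such that $\lambda_i(0)=\lambda_i$.
\item For each $j\in I_0$ there is $\lambda\in\Lambda$ with $\Pi(\cdot)g_j(\cdot)=v_\lambda(\cdot)$. Consequently, $\rank\{g_i(p),\,i\in I_0\}=|S|$ if and only if $v_\lambda(p)=0$ for all $\lambda\in\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:normal}, $C(0)$ is a convex cone. For each $i\notin I_0$ it contains a point at which the $i$th inequality is strict. Let $u$ be a large multiple of the sum of these points, with $u=0$ if there is no such $i$.

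Let $j\in I_0\cap I_2$. Since $g_j(0)$ is orthogonal to $C(0)$, Farkas' lemma gives $g_j(0)+\sum_{i=1}^n\xi_ig_i(0)=0$ with $\xi_i\ge0$ for $i\in I_2$. Taking the inner product with $u$ shows that $\xi_i=0$ for $i\notin I_0$. The sum of these relations over $j$ provides an element of $\Lambda_+$. Being nonempty and open in $\Lambda$, the set $\Lambda_+$ spans $\Lambda$.

(ii) The Gram matrix of $g_i(p)$, $i\in S$, is invertible near $0$. The entries $\Gamma^{ij}(p)$ of its inverse are of class $C^{1,\alpha}$, and
\[
\Pi(p)z=z-\sum_{i,j\in S}\Gamma^{ij}(p)\ip{z}{g_j(p)}\,g_i(p).
\]
This gives the first two assertions. For the third, insert $z=\sum_{i\in I_0}\lambda_ig_i(p)$ and note that this vector vanishes at $p=0$.

(iii) Write $g_j(0)-\sum_{i\in S}\xi_ig_i(0)=0$, and let $\lambda\in\Lambda$ be the coefficient vector of this relation. Since $\Pi(p)g_i(p)=0$ for $i\in S$, we get $v_\lambda(p)=\Pi(p)g_j(p)$. Finally, the rank equals $|S|$ exactly when $\Pi(p)g_j(p)=0$ for all $j\in I_0$.
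\end{proof}

\begin{lemma}\label{lem:smooth}
Let $0<\alpha\le1$.
\begin{enumerate}[\rm(i)]
\item If $\phi$ is a real function of class $C^{1,\alpha}$ with $\phi(0)=0$ and $\nabla\phi(0)=0$, then $F(p)=\|p\|^{1/2}\phi(p)$ is of class $C^{1,\alpha}$.
\item In the notation of the proof of Proposition \ref{prop:growth}, every sum $\sum_{k\in Q}\beta_{k,s_k}$ with $Q\subset\mathbb N$ and $0<s_k\le t_k$ is of class $C^{1,\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Near $0$ we have $|\phi(p)|=O(\|p\|^{1+\alpha})$ and $\|\nabla\phi(p)\|=O(\|p\|^\alpha)$. The function $\omega(p)=\|p\|^{1/2}$ is smooth away from $0$, with $\|D^j\omega(p)\|=O(\|p\|^{-j})$ for $j=0,1,2$. Hence $\nabla F(0)=0$, and for $p\neq0$ the gradient $\nabla F=\omega\nabla\phi+\phi\nabla\omega$ is $O(\|p\|^\alpha)$. This gives the H\"older estimate for $\nabla F$ when $\|q-p\|\ge\|p\|/2$. When $\|q-p\|<\|p\|/2$, estimating the increment of each factor gives
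\[
\|\nabla F(q)-\nabla F(p)\|=O\big(\|q-p\|^\alpha+\|p\|^{\alpha-1}\|q-p\|\big)=O(\|q-p\|^\alpha).
\]

(ii) The $k$th term and its gradient are uniformly $O(t_k^\alpha)$, so the series and the series of gradients converge uniformly. By scaling, each $\nabla\beta_{k,s_k}$ has the same $\alpha$-H\"older constant as $\nabla\beta$. The supports are disjoint, so at most two terms contribute to the difference of the gradients at two given points.
\end{proof}

\end{document}
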